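\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\sd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\title{Central limit theorems for discretely sampled semilinear SPDEs:\\ arbitrary regularity, arbitrary dimension, and transport}
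\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract}: We prove a central limit theorem for the $\Delta$-power variations of a semilinear SPDE observed on a spatial grid at a single time. Cialenco, Kim and Pasemann obtained such a theorem on an interval when the spatial regularity $s$ is a half-integer, and left the other cases open. We establish it for every $s>0$, every real power $q\ge1$ and every bounded open subset of $\R^d$. The differences must have order $M>s+d/4$, and the nonlinearity must have regularity gain $\eta>d/2$. Neither threshold can be lowered. Moreover, the gain is needed only modulo a transport term. The theorem therefore covers equations out of reach of the usual splitting argument, among them the one-dimensional Burgers equation with trace class noise and the two-dimensional vorticity equation, for every dissipation exponent $\alpha>1$. We deduce asymptotic normality of the drift and volatility estimators, and also settle the corresponding question on the whole space.

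\smallskip
\noindent\textsc{Keywords}: inference for SPDEs; $\Delta$-power variations; central limit theorem; transport; chaining.

\noindent\textsc{MSC2020}: Primary 60F05; Secondary 60H15, 62F12, 62M40.
}

\section{Introduction}

This paper addresses a question left open in the statistical theory of discretely sampled equations of the form
\begin{equation}\label{spde}
dX_t=\big(-\theta A^{\alpha/2}X_t+F(X_t)\big)dt+\sigma A^{-\gamma}dW_t .
\end{equation}
Here $A=-\Delta$ is the Dirichlet Laplacian on a bounded open set $\cD\subset\R^d$, $W$ is a cylindrical Wiener process, $F$ is a nonlinear operator, and one of $\theta,\sigma>0$ is unknown. The solution is observed at one time $t>0$ on a fine grid in a cube $K\subset\cD$. Its spatial regularity is governed by
\[
s=2\gamma+\alpha/2-d/2>0 .
\]
For space-time white noise in dimension one, estimators based on power variations were developed in \cite{PT,CH}, and for reaction-diffusion equations in \cite{HT}. Consistency for Burgers and Allen--Cahn equations is studied in \cite{AT,COT1,COT2}. To handle smoother solutions, Cialenco, Kim and Pasemann \cite{CKP} introduced $\Delta$-power variations, which average the $q$-th powers of differences of order $M$. Their main result \cite[Theorem 5.6]{CKP} concerns $\cD=(0,1)$, $\gamma>1/4$, $s\notin\N$, $q\in\N$ and $M>s+1/2$. It requires the nonlinear part of the solution to gain $\eta>1/2$ derivatives over the linear part. With $N$ observations it gives the error bound $o_\bP(N^{-1/2+\eps})$, and it gives a central limit theorem only when $s\in1/2+\N_0$. The other values of $s$ are left open there, as is the central limit theorem on the whole line with Bessel noise.

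For stationary Gaussian models, or models with stationary increments, limit theorems for such statistics are classical \cite{BM,IL,BBL}. See \cite{Cas} for a recent theory of efficient estimation, in which spectral corrections of relative order $d/2$ are likewise critical. For certain nonlinear equations on a torus, the law at a fixed time has been compared with a Gaussian law \cite{MS,MRS}. In particular, \cite{CHT} proves equivalence for the two-dimensional Navier--Stokes equations with $\alpha\in(4/3,2]$ and suitable noise. This offers another route to limit theorems for those equations. Our argument does not use absolute continuity.

Our main result, Theorem~\ref{main}, gives the central limit theorem for all $s>0$, all real $q\ge1$, all $d$ and all $\cD$, provided that $M>s+d/4$ and $\eta>d/2$. Both thresholds are sharp. In addition, $F$ may contain a transport term $v\cdot\nabla X$ with $\beta$-H\"older velocity $v$, as long as
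\[
\alpha>1\qquad\text{and}\qquad\alpha-1+\beta>d/2 .
\]
Such a term gains only $\alpha-1$ derivatives. In the setting of \cite{CKP}, this extends the range for advection and Burgers nonlinearities from $\alpha>3/2$ to the whole semilinear range $\alpha>1$. For $\alpha=2$ it admits first order terms in dimensions two and three.

There are two main ideas. First, since $|y|^q$ is even, low frequencies affect the variation only to second order. This lowers the condition on $M$ from $s+d/2$ to $s+d/4$. Second, translation preserves the $L^2$ norm. If each grid point is moved along a prescribed path, the corresponding increment becomes the terminal value of a semimartingale whose bracket does not depend on the path. Paths that follow $v$ cancel the transport term, as in the regularity theory of drift-diffusion equations \cite{CV}. They must end on the grid and so anticipate the noise, and we deal with this by chaining over all admissible paths.

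Section~\ref{s:pert} contains the two perturbation theorems and Section~\ref{s:gauss} the Gaussian limit theorem. They are applied to bounded domains in Section~\ref{s:bdd} and to the whole space in Section~\ref{s:whole}. The standard results we use are stated in the Appendix.

\section{Preliminaries}

We fix $\alpha,\theta,\sigma,t>0$, $\gamma\in\R$ with $s>0$, and a real $q\ge1$. Put $f(y)=|y|^q$, with $f'(0)=0$, and $\mu_q=\E f(\zeta)$, where $\zeta\sim\cN(0,1)$. The probability space is complete and filtered, $N$ is large, and the constants in $\lesssim$ do not depend on $N$ or on running variables.

Let $K=x_0+[0,L]^d$, $h=L/N$ and $x_j=x_0+hj$. A \emph{difference operator of order $M\in\N$} is
\[
\Delta_hu(x)=\sum_{\ell\in\Z^d}a_\ell u(x+h\ell),\qquad \hat a(\xi):=\sum_\ell a_\ell e^{i\ell\cdot\xi}=O(|\xi|^M),
\]
where $(a_\ell)$ is real, finitely supported and not zero. The \emph{standard} one has $\hat a(\xi)=(e^{i\xi_1}-1)^M$. We always assume
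\[
\delta:=M-s>0 .
\]
Let $I_N$ be the box of those $j\in\{0,\dots,N\}^d$ for which $x_{j+\ell}\in K$ whenever $a_\ell\ne0$. Put $n=|I_N|\sim N^d$ and
\[
D_h=h^{-s}\Delta_h,\qquad V_N(u)=\frac1n\sum_{j\in I_N}|D_hu(x_j)|^q .
\]
For $d=1$ and standard differences this is $V_{q,M,s,N}$ of \cite{CKP}, up to a factor $1+O(1/N)$.

We work on a flat torus $\T$, identified with a cube whose middle third contains $K$ (and later $\cD$). Let $A_\T=-\Delta$ on $\T$, let $P_k$, $k\ge0$, be the Littlewood--Paley blocks, and let $\tilde P_k=\sum_{|i-k|\le1}P_i$. The H\"older--Zygmund space $\cC^\rho$, $\rho\in\R$, has norm $\|u\|_\rho=\sup_k2^{k\rho}\|P_ku\|_\infty$.

A \emph{symbol of order $\rho$} is a smooth function $\psi$ with $|\nabla^i\psi(\xi)|\le C_i(1+|\xi|)^{\rho-i}$ for all $i$. Away from the origin, its Fourier transform is smooth and decays rapidly with all derivatives. The associated multiplier is therefore \emph{pseudolocal}: it preserves smoothness on open sets, uniformly over bounded families of symbols.

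Fix an even symbol $w:\R\to(0,\infty)$ of order one such that
\begin{equation}\label{w}
w(z)/z=1+O(z^{-\eta_0})\quad\text{as }z\to\infty,\quad\text{for some }\eta_0>d/2 .
\end{equation}
Put $\Lambda=w(\sqrt{A_\T})$ and $S_\tau=e^{-\theta\tau\Lambda^\alpha}$. For $0\le\tau\le1$, the symbols of $S_\tau$ form a bounded family of order zero. We abbreviate
\[
h_k=\min(1,2^kh),\qquad e_k=e^{-c\tau2^{k\alpha}},\qquad \lambda=\tau^{1/\alpha}/h,\qquad\omega=\min(1,1/\lambda).
\]
The constant $c>0$ may decrease from line to line, so that $e_k$ absorbs positive powers of $2^k\tau^{1/\alpha}$.

\begin{lemma}\label{kernel}
Let $\psi$ be a symbol of order $\rho$. For $i=0,1,2$, let $B_i$ be the multiplier with symbol $\psi(\xi)$, $\hat a(h\xi)\psi(\xi)$, $|\hat a(h\xi)|^2\psi(\xi)$, respectively. For $0\le\tau\le1$ and every $p>0$, the kernels of $P_kS_\tau B_i$ and $\tilde P_kS_\tau B_i$ are bounded at $z\in\T$ by
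\[
C_p\,h_k^{iM}2^{k(\rho+d)}e_k\max_\ell(1+2^k|z-h\ell|)^{-p},
\]
where $\ell$ runs over a fixed finite set. The maximum is $\lesssim(1+h_k|z|/h)^{-p}$.
\end{lemma}

\begin{proof}
Suppose that $i=0$ or $2^kh\le1$. As a function of $2^{-k}\xi$, the multiplier has support in a fixed ball, and each of its derivatives is $O(h_k^{iM}2^{k\rho}e_k)$. Integrate by parts in the Fourier integral and periodize. In the remaining cases, $B_i$ is a finite combination of translates of $B_0$. The last assertion holds because $h_k/h\le2^k$.
\end{proof}

For $0<\rho<M$, $0<\tau\le1$ and $i=0,1$, the lemma gives
\begin{equation}\label{smoothing}
\tau^{i/\alpha}\|\nabla^iD_hS_\tau u\|_\infty\lesssim h^{-s}\sum_kh_k^M2^{-k\rho}e_k\|u\|_\rho\lesssim h^{\rho-s}\omega^{M-\rho}\|u\|_\rho .
\end{equation}
We also need the following bound, obtained by splitting the sum at $2^kh=1$. For $\rho\ge0$, $\eta>0$ and $0\le\beta\le\eta$,
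\begin{equation}\label{sum}
\sum_kh_k^{M+\rho}(2^kh)^{-s}(1+2^kh)^\beta2^{-k\eta}\lesssim h^{\eta'}\qquad\text{whenever }\eta'<\min(\delta+\rho,\eta).
\end{equation}

Let $W$ be a two-sided cylindrical Wiener process on $L^2(\T)$. Given $t_0\in[t-1,t)$ and a progressively measurable process $G$ with paths bounded in some $\cC^\rho$, set
\begin{equation}\label{ZU}
Z_r=\sigma\int_{-\infty}^rS_{r-r'}\Lambda^{-2\gamma}dW_{r'},\qquad U_r=Z_r+\int_{t_0}^rS_{r-r'}G_{r'}\,dr',\qquad t_0\le r\le t .
\end{equation}
The covariance operator of $Z_r$ is $\frac{\sigma^2}{2\theta}\Lambda^{-2s-d}$, and
$\E|P_k(Z_r-Z_{r'})(x)|^2\lesssim2^{-2ks}\min(1,2^{k\alpha}|r-r'|)$.
By Gaussian moment bounds, Besov embedding and Kolmogorov's criterion, $Z$ has continuous paths in $\cC^\rho$ for every $\rho<s$. By Lemma~\ref{kernel},
\begin{equation}\label{schauder}
\sup_r\|U_r-Z_r\|_{\rho+\alpha}\lesssim\sup_r\|G_r\|_\rho ,
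\end{equation}
and $U-Z$ is continuous in every $\cC^{\rho'}$ with $\rho'<\rho+\alpha$. Finally, define
\[
\nu(\ell)=\frac1{(2\pi)^d}\int_{\R^d}\frac{|\hat a(\xi)|^2\cos(\ell\cdot\xi)}{|\xi|^{2s+d}}\,d\xi,\qquad
\nu_N(\ell)=\E\big[D_hZ_t(x)\,D_hZ_t(x+h\ell)\big].
\]

\begin{lemma}\label{cov}
Uniformly for $\ell\in I_N-I_N$, we have $|\nu_N(\ell)|\lesssim(1+|\ell|)^{-2\delta}$ and
$\nu_N(\ell)=\frac{\sigma^2}{2\theta}\nu(\ell)+O(h^{\eta'})$ for every $\eta'<\min(2\delta,\eta_0)$.
\end{lemma}

\begin{proof}
Lemma~\ref{kernel} gives $|\nu_N(\ell)|\lesssim\sum_kh_k^{2M}(2^kh)^{-2s}(1+h_k|\ell|)^{-p}$, and the first bound follows. By Poisson summation, $\nu_N(\ell)$ equals
\[
\frac{\sigma^2h^{-2s}}{2\theta(2\pi)^d}\int_{\R^d}|\hat a(h\xi)|^2w(|\xi|)^{-2s-d}e^{ih\ell\cdot\xi}d\xi
\]
plus the contribution of the nonzero periods. The latter is $h^{-2s}$ times a difference of order $2M$ of a smooth function, hence $O(h^{2\delta})$. Replacing $w(|\xi|)$ by $|\xi|$ produces $\frac{\sigma^2}{2\theta}\nu(\ell)$, with an error at most
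\[
Ch^{-2s}\int\min(1,|h\xi|)^{2M}|\xi|^{-2s-d}(1+|\xi|)^{-\eta_0}d\xi\lesssim h^{\eta'} .\qedhere
\]
\end{proof}

\section{Smooth and transport perturbations of power variations}\label{s:pert}

Our first result plays the role of \cite[Theorem 3.2]{CKP}, whose proof would require $\delta>d/2$. Cancellation in the cross term was used in \cite{HT}, through summation by parts, for $q=2$ and first differences.

\begin{theorem}\label{smooth}
Let $\delta>d/4$ and $\eta>d/2$. Let $Y$ be a random field with paths in $\cC^{s+\eta}$, which may depend on $Z$ in any way. Then
$\sqrt n\,\big(V_N(Z_t+Y)-V_N(Z_t)\big)\xrightarrow{\bP}0$.
\end{theorem}

\begin{proof}
By truncation we may assume that $\|Y\|_{s+\eta}$ is bounded by a constant. Then
\begin{equation}\label{Yk}
\|P_kD_hY\|_\infty\lesssim h_k^M(2^kh)^{-s}2^{-k\eta},
\end{equation}
and by \eqref{sum}, $\|D_hY\|_\infty\le\eps_N$ for some deterministic $\eps_N=o(h^{d/4})$. The Gaussian variables $y_j=D_hZ_t(x_j)$ have variances bounded above and below. Therefore
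\[
\E\sup_{|z|\le\eps_N}|f(y_j+z)-f(y_j)-f'(y_j)z|\lesssim\eps_N^2=o(n^{-1/2}).
\]
Indeed, the event $|y_j|\le2\eps_N$ has probability $O(\eps_N)$, and on it the supremum is $O(\eps_N^q)$. Off this event the supremum is $\lesssim(q-1)|y_j|^{q-2}\eps_N^2$.

It remains to treat the linear term
\[
\frac1n\sum_jf'(y_j)D_hY(x_j)=\sum_k\int_\T\Xi_k(x)\,P_kD_hY(x)\,dx,\qquad\Xi_k(x)=\sum_jg_j(x)f'(y_j),
\]
where $ng_j(x)$ is the kernel of $\tilde P_k$ at $x_j-x$. Since $f'$ is odd, its Hermite expansion has no constant term. Lemma~\ref{cov} thus gives $|\E f'(y_i)f'(y_j)|\lesssim(1+|i-j|)^{-d/2}$. If $2^kh\le1$, then $|g_j|\lesssim h_k^d$ and $\sum_j|g_j|\lesssim1$. Splitting the sum at $|i-j|=1/h_k$, we get
\[
\E\,\Xi_k(x)^2\lesssim\sum_{i,j}|g_ig_j|(1+|i-j|)^{-d/2}\lesssim h_k^{d/2}.
\]
Hence $\E\|\Xi_k\|_{L^1}\lesssim h_k^{d/4}$. For $2^kh>1$ the same bound follows from the triangle inequality. By \eqref{Yk} and \eqref{sum} with $\rho=d/4$, the linear term is $o(h^{d/2})$ in $L^1(\Omega)$.
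\end{proof}

To treat transport, we need to know how the noise enters the increments over time. Let $\phi_\tau$ be the kernel of $\sigma D_hS_\tau\Lambda^{-2\gamma}$, and put
\[
Q(\tau)=\int_0^\tau\|\phi_r\|_{L^2}^2dr,\qquad\Gamma(\tau)=\sum_k\tau2^{k\alpha}e_k\,h_k^{2M-d}(2^kh)^{-2s}.
\]
Note that $Q\le\nu_N(0)\lesssim1$.

\begin{lemma}\label{gram}
Let $\alpha>d/2$, $\delta>d/4$ and $0<\tau\le1$.
\begin{itemize}
\item[(i)] If $|z_j-x_j|\lesssim\tau^{1/\alpha}$ and $|g_j|\le1$ for $j\in I_N$, then $\|\sum_jg_j\phi_\tau(z_j-\cdot)\|_{L^2}^2\lesssim n\Gamma(\tau)/\tau$. The same holds with $\phi_\tau$ replaced by a component of $\tau^{1/\alpha}\nabla\phi_\tau$.
\item[(ii)] If $\lambda\ge1$, then $\Gamma\lesssim\lambda^{d-2\delta}$ and $Q\gtrsim1$. If $\lambda\le1$, then $\Gamma\lesssim\min(Q,\lambda^{\alpha\wedge s})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{kernel} to $B_2$, and note that $d-4\gamma=\alpha-2s$. In both cases the $(i,j)$ entry of the Gram matrix is
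\[
\lesssim\sum_kh_k^{2M}(2^kh)^{-2s}2^{k\alpha}e_k\,(1+h_k|z_i-z_j|/h)^{-d-1}.
\]
We have $1+h_k|i-j|\lesssim(1+h_k|z_i-z_j|/h)(1+2^k\tau^{1/\alpha})$, and $e_k$ absorbs the last factor. Now use $\sum_{i,j}(1+h_k|i-j|)^{-d-1}\lesssim nh_k^{-d}$.

(ii) The terms of $\Gamma$ with $2^kh\le1$ equal $\lambda^{d-2\delta}(2^k\tau^{1/\alpha})^{\alpha+2\delta-d}e_k$, and $\alpha+2\delta-d>0$. If $\lambda\ge1$, they sum to $O(\lambda^{d-2\delta})$, while the other terms sum to $O(e^{-c\lambda^\alpha})$. If $\lambda\le1$, they sum to $O(\lambda^\alpha)$, and so
\[
\Gamma\lesssim\tilde\Gamma:=\sum_{2^kh\ge1}\min(1,\tau2^{k\alpha})(2^kh)^{-2s}\lesssim\lambda^{\alpha\wedge s}.
\]
On the other hand, summing over the frequencies of $\T$,
\[
Q(\tau)=\frac{\sigma^2h^{-2s}}{2\theta|\T|}\sum_\xi|\hat a(h\xi)|^2w(|\xi|)^{-2s-d}\big(1-e^{-2\theta\tau w(|\xi|)^\alpha}\big).
\]
The function $|\hat a|$ is bounded below on a periodic array of balls. So for a large constant $C$ and $2^kh\ge1$, the shell $2^k\le|\xi|\le C2^k$ contains $\gtrsim2^{kd}$ frequencies with $|\hat a(h\xi)|\gtrsim1$. These shells have bounded overlap, whence $Q\gtrsim\tilde\Gamma$ for all $\tau$. Finally, $\tilde\Gamma\gtrsim1$ if $\lambda\ge1$.
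\end{proof}

The next theorem is the core of the paper. The velocity in it need not be adapted, nor continuous in time.

\begin{theorem}\label{transport}
Let $\delta>d/4$, $\eta>d/2$, $\alpha>1$ and $\beta\in(0,1)$, with $\alpha-1+\beta>d/2$. Let $U$ be given by \eqref{ZU}, and let $\chi_1\in C^\infty(\T)$ equal one near $K$. Let $X$ and $v$ be measurable random fields on $[t_0,t]\times\T$, with values in $\R$ and $\R^d$, such that almost surely:
\begin{itemize}
\item[(a)] $v$ is bounded in $\cC^\beta$, and $X$ is bounded in $\cC^\rho$ for each $\rho<s$;
\item[(b)] $\sup_{r,k}2^{k(s+\eta-\alpha)}\|P_kG_r-v_r\cdot\nabla P_kX_r\|_\infty<\infty$;
\item[(c)] $\chi_1(X-U)$ is bounded on $[(t_0+t)/2,t]$ in $C^p(\T)$ for each $p$.
\end{itemize}
Then $\sqrt n\,\big(V_N(X_t)-V_N(Z_t)\big)\xrightarrow{\bP}0$.
\end{theorem}

\begin{proof}
Decreasing $\beta$ and $\eta$, we may assume that $\beta\le d/2<\eta<\alpha-1+\beta$. In particular $\alpha>d/2$. Choose successively $\kappa>0$, $\eps\in(0,s)$, $p_0\in[1,2)$ and $\vartheta\in(p_0/2,1)$ with
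\[
\kappa<\min\Big(\eta-\frac d2,\ \delta-\frac d4\Big),\qquad
\eps\le\min\Big(\alpha-1+\beta-\eta,\ \frac\kappa{4(q+1)}\Big),\qquad p_0(\eta-\kappa)>d .
\]
Then $\kappa+\eps<\alpha-1$. Let $\Omega_R$ be the event on which the bounds in (a), (b), (c) are at most $R$, for $\rho=s-\eps$ and $p=M+d+1$. Since $\bP(\Omega_R)\to1$, it suffices to prove convergence on $\Omega_R$, and constants may now depend on $R$. On $\Omega_R$, $G$ is bounded in $\cC^{s+\kappa-\alpha}$ by (a) and (b). So by \eqref{schauder},
\begin{equation}\label{Ubound}
\|U_r-Z_r\|_{s+\kappa}+\|U_r\|_{s-\eps}\lesssim1 .
\end{equation}
Throughout the proof, $\tau=t-r$.

\smallskip
\emph{Step 1. A class of moving grids.} Let $t_1\in((t_0+t)/2,t)$. For $m\ge0$ put
\[
J_m=\{r:2^{-(m+1)\alpha}<\tau\le2^{-m\alpha}\},\qquad[x]_m=2^{-m}\lfloor2^mx\rfloor .
\]
Let $u$ be a deterministic measurable vector field with $\sup_r\|u_r\|_\beta\le R$ that vanishes for $r<t_1$. It defines Lipschitz paths $b=(b_j)_{j\in I_N}$ by
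\[
b_j(t)=0,\qquad\dot b_j(r)=-u_r([x_j]_m)\quad\text{for }r\in J_m .
\]
We have $|b_j(r)|\lesssim\tau\le\tau^{1/\alpha}$. Fix $t_1$ so close to $t$ that all points $x_j+b_j(r)$ lie in a fixed compact subset of the interior of $\{\chi_1=1\}$. Let $\Pi$ be the set of pairs $\pi=(b,Y)$, with $b$ as above and $Y$ a deterministic function with $\|Y\|_{C^{M+d}(\T)}\le R$. Put
\[
\sd(\pi,\pi')=\max_j\sup_{t_1\le r<t}\tau^{-(1+\kappa)/\alpha}|b_j(r)-b'_j(r)|+\|Y-Y'\|_{C^M}.
\]
Since $1+\kappa<\alpha$, we have $\sd\lesssim1$. We claim that the covering numbers satisfy, uniformly in $N$,
\begin{equation}\label{entropy}
\log\mathsf N(\Pi,\sd,\varrho)\lesssim\varrho^{-p_0}.
\end{equation}
For the component $Y$ this is Theorem~\ref{A2}(iii). For $b$, write
\[
u_r([x]_m)=\sum_{i=0}^m\big(u_r([x]_i)-u_r([x]_{i-1})\big),\qquad u_r([x]_{-1}):=0 .
\]
This gives $b_j=\sum_{i\ge0}b^{i,[x_j]_i}$. There are $O(2^{id})$ paths of level $i$. Each vanishes at $t$, has Lipschitz constant $O(2^{-i\beta})$, and is constant for $\tau\ge2^{-i\alpha}$. Restrict such a path to $J_m$, rescale $J_m$ to unit length, and multiply by $2^{m(1+\kappa)}$. The result has supremum and Lipschitz constant at most
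\[
L_{im}=C2^{-i\beta}2^{-(m\vee i)(\alpha-1-\kappa)} .
\]
The uniform $\varrho$-entropy of such functions is $O(L_{im}/\varrho)$ and vanishes for $\varrho\ge L_{im}$. It is therefore $\lesssim(L_{im}/\varrho)^{p_0}$. Approximating each piece within $\varrho(1+i)^{-2}$ gives a cover of radius $O(\varrho)$, and the logarithm of its cardinality is
\[
\lesssim\varrho^{-p_0}\sum_{i,m}2^{id}(1+i)^{2p_0}L_{im}^{p_0}
\lesssim\varrho^{-p_0}\sum_i(1+i)^52^{i(d-p_0(\eta-\kappa))}\lesssim\varrho^{-p_0}.
\]
This proves \eqref{entropy}.

\smallskip
\emph{Step 2. An identity valid for all $\pi$ at once.} For $\pi\in\Pi$ let
\[
y_j^\pi(r)=D_hS_\tau U_r(x_j+b_j(r))+D_hY(x_j).
\]
For $r<t$, the process $S_{t-r}U_r$ is a semimartingale in every Sobolev space. Hence
\[
dy_j^\pi=H_j^\pi\,dr+\big\langle\phi_\tau(x_j+b_j(r)-\cdot),dW_r\big\rangle,\qquad
H_j^\pi=D_hS_\tau\big(G_r+\dot b_j(r)\cdot\nabla U_r\big)(x_j+b_j(r)).
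\]
The bracket is $d\langle y_j^\pi\rangle=Q'(\tau)dr$, whatever $\pi$ is. Let $\Psi(\tau,y)=\E f(y+\sqrt{Q(\tau)}\zeta)$, and write $\Psi',\Psi''$ for its derivatives in $y$. Since $\partial_\tau\Psi=\frac12Q'\Psi''$, It\^o's formula gives
\begin{equation}\label{ito}
nV_N(U_t+Y)=\sum_j\Psi\big(t-t_1,y_j^\pi(t_1)\big)+\cA^\pi+\cM^\pi,
\end{equation}
where
\[
\cA^\pi=\sum_j\int_{t_1}^t\Psi'(\tau,y_j^\pi)H_j^\pi\,dr,\qquad
\cM^\pi=\int_{t_1}^t\Big\langle\sum_j\Psi'(\tau,y_j^\pi)\phi_\tau(x_j+b_j(r)-\cdot),dW_r\Big\rangle .
\]
To justify the passage to the endpoint $r=t$, note that $S_\tau U_r\to U_t$ uniformly. Moreover, $G$ and $\nabla U$ are almost surely bounded in $\cC^{s+\kappa-\alpha}$. So for fixed $N$, the $H_j^\pi$ are dominated, uniformly in $\pi$, by a random multiple of the integrable function $\sum_k2^{k(\alpha-s-\kappa)}e_k$.

Choose a countable $\Pi_0\subset\Pi$ that is dense for the norm $\|\dot b\|_{L^1}+\|Y\|_{C^M}$. Outside one null set, \eqref{ito} holds for all $\pi\in\Pi_0$. By dominated convergence, every term other than $\cM^\pi$ is pathwise continuous for this norm. We may thus use \eqref{ito} to define $\cM^\pi$ for all $\pi\in\Pi$ simultaneously. Suprema over $\Pi$ then equal suprema over $\Pi_0$.

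We adjoin an index $*$, at distance of order one from $\Pi$, for which $b=0$, $Y=0$ and $(U,G)$ is replaced by $(Z,0)$. For this index, \eqref{ito} holds with left side $nV_N(Z_t)$ and $\cA^*=0$.

\smallskip
\emph{Step 3. The martingale term.} We have $h\le\omega$ and $\tau^{\kappa/\alpha}\le h^\kappa\omega^{-\kappa}$. By \eqref{smoothing} and \eqref{Ubound}, on $\Omega_R$,
\[
|y_j^\pi|\lesssim h^{-\eps}\omega^\delta,\qquad|y_j^\pi-y_j^{\pi'}|\lesssim\sd\,h^{\kappa-\eps}\omega^{\delta-\kappa},\qquad\sd=\sd(\pi,\pi').
\]
When one index is $*$, we also use \eqref{smoothing} for $U-Z$ with $\rho=s+\kappa<M$. Next, $|\Psi'|\lesssim(1+|y|)^q$, and Gaussian integration by parts gives $|\Psi''|\lesssim Q^{-1/2}(1+|y|)^q$. Also $\Psi'(\tau,0)=0$, because $f$ is even. Since $Q\gtrsim1$ wherever $\omega<1$, it follows that
\begin{align}
|\Psi'(\tau,y_j^\pi)|&\lesssim h^{-\kappa/4}\omega^\delta,\label{Psi1}\\
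|\Psi'(\tau,y_j^\pi)-\Psi'(\tau,y_j^{\pi'})|&\lesssim h^{-\kappa/4}\min\big(1,\ \sd\,h^\kappa\omega^{\delta-\kappa}Q^{-1/2}\big).\label{Psi2}
\end{align}
By \eqref{Psi1} and $Q,\sd\lesssim1$, the right side of \eqref{Psi2} also bounds $|\Psi'(\tau,y_j^{\pi'})|\,\tau^{-1/\alpha}|b_j-b_j'|$.

Split the integrand of $\cM^\pi-\cM^{\pi'}$ into the change of the coefficients $\Psi'$ and the change of the kernels. Write the latter as an integral of $\nabla\phi_\tau$ along the segments from $b_j'$ to $b_j$. Lemma~\ref{gram}(i) applies to both parts, and shows that on $\Omega_R$ the total bracket satisfies
\[
\langle\cM^\pi-\cM^{\pi'}\rangle\lesssim nh^{-\kappa/2}\int_0^1\min\Big(1,\frac{\sd^2h^{2\kappa}\omega^{2\delta-2\kappa}}{Q(\tau)}\Big)\Gamma(\tau)\frac{d\tau}\tau .
\]
Apply Lemma~\ref{gram}(ii), using $\min(1,x)\le x$ for $\lambda\ge1$ and $\min(1,x)\le x^\vartheta$ for $\lambda\le1$. The integral is
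\[
\lesssim\sd^2h^{2\kappa}\int_1^\infty\lambda^{d-4\delta+2\kappa}\frac{d\lambda}\lambda+(\sd h^\kappa)^{2\vartheta}\int_0^1\lambda^{(1-\vartheta)(\alpha\wedge s)}\frac{d\lambda}\lambda\lesssim\sd^{2\vartheta}h^\kappa .
\]
By Theorem~\ref{A2}(i), the process $1_{\Omega_R}\cM^\pi$ has sub-Gaussian increments for the metric $C\sqrt n\,h^{\kappa/4}\sd^\vartheta$. By \eqref{entropy}, the entropy for $\sd^\vartheta$ is $O(\varrho^{-p_0/\vartheta})$, and $p_0/\vartheta<2$. Theorem~\ref{A2}(ii) now yields
\begin{equation}\label{Mbound}
\E\Big[1_{\Omega_R}\sup_{\pi\in\Pi}|\cM^\pi-\cM^*|\Big]\lesssim\sqrt n\,h^{\kappa/4}.
\end{equation}

\emph{Step 4. The drift term.} Fix an outcome in $\Omega_R$, and let $\pi\in\Pi$ be generated by $u=v$ on $[t_1,t]$ and $Y=\chi_1(X_t-U_t)$. The left side of \eqref{ito} is then $nV_N(X_t)$. For $r\in J_m$ put $\bar v=v_r([x_j]_m)$, so that
\[
G_r+\dot b_j\cdot\nabla U_r=(G_r-\bar v\cdot\nabla X_r)+\bar v\cdot\nabla(X_r-U_r).
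\]
By (c), pseudolocality and the choice of $t_1$, the second term contributes $O(h^\delta)$ to $H_j^\pi$. For the first term, (a), (b) and the choice of $\eps$ give
\begin{align*}
|P_k(G_r-\bar v\cdot\nabla X_r)(z)|&\lesssim2^{k(\alpha-s-\eta)}+(|z-x_j|+\tau^{1/\alpha})^\beta2^{k(1-s+\eps)}\\
&\lesssim2^{k(\alpha-s-\eta)}\big(1+2^k|z-x_j|+2^k\tau^{1/\alpha}\big)^\beta .
\end{align*}
Integrate this against the kernel of $D_hS_\tau\tilde P_k$ centered at $x_j+b_j(r)$. By Lemma~\ref{kernel},
\[
|H_j^\pi|\lesssim\sum_k2^{k\alpha}e_k\,h_k^M(2^kh)^{-s}(1+2^kh)^\beta2^{-k\eta},
\]
where the term $k=0$ absorbs the $O(h^\delta)$. Since $d/4<\min(\delta,\alpha)$, we have $\int_0^12^{k\alpha}e_k\,\omega^\delta d\tau\lesssim h_k^{d/4}$. So \eqref{Psi1} and \eqref{sum} imply
\begin{equation}\label{Abound}
|\cA^\pi|\lesssim nh^{-\kappa/4}h^{d/2+\kappa}=o(\sqrt n).
\end{equation}
Finally, \eqref{smoothing} shows that $y_j^\pi(t_1)$ and $y_j^*(t_1)$ are $O(h^\delta)$. As $\Psi'(t-t_1,0)=0$ and $Q(t-t_1)\gtrsim1$, the first sums in \eqref{ito} for $\pi$ and for $*$ differ by $O(nh^{2\delta})=o(\sqrt n)$. Subtracting the two identities and using \eqref{Mbound} and \eqref{Abound} completes the proof.
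\end{proof}

\section{The Gaussian case}\label{s:gauss}

Let $(\zeta_\ell)_{\ell\in\Z^d}$ be a centered stationary Gaussian field with covariance $\nu(\ell)/\nu(0)$, and put
\[
\varsigma^2=\frac{\sigma^2\nu(0)}{2\theta},\qquad\Sigma_q^2=\sum_{\ell\in\Z^d}\operatorname{Cov}\big(|\zeta_0|^q,|\zeta_\ell|^q\big).
\]
The following is a Breuer--Major theorem for a triangular array, proved by the method of \cite[Chapter 7]{NP}.

\begin{theorem}\label{gauss}
If $\delta>d/4$, then $0<\Sigma_q^2<\infty$ and
$\sqrt n\,\big(V_N(Z_t)-\mu_q\varsigma^q\big)\xrightarrow{d}\cN(0,\varsigma^{2q}\Sigma_q^2)$.
\end{theorem}

\begin{proof}
Expand $f-\mu_q=\sum_pc_pH_p$ in Hermite polynomials; only even $p\ge2$ occur. Put $\varrho_N=\nu_N/\nu_N(0)$. The $p$-th chaos component of $\sqrt n\,(\nu_N(0)^{-q/2}V_N(Z_t)-\mu_q)$ has variance
\[
p!\,c_p^2\,n^{-1}\sum_{i,j\in I_N}\varrho_N(i-j)^p .
\]
By Lemma~\ref{cov} and $4\delta>d$, this is at most $Cp!c_p^2$, with $C$ independent of $p$. By dominated convergence it tends to $p!c_p^2\sum_\ell(\nu(\ell)/\nu(0))^p$. These limits sum to $\Sigma_q^2$, which is finite and at least $\operatorname{Var}f(\zeta)$.

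Let $B$ be the matrix $(|\varrho_N(i-j)|)_{i,j\in I_N}$. Since $|\varrho_N|\le1$, every nontrivial contraction of the $p$-th kernel has squared norm at most
\[
c_p^4n^{-2}\operatorname{tr}B^4\le c_p^4n^{-2}\|B\|^2\operatorname{tr}B^2 .
\]
Here $\operatorname{tr}B^2\lesssim n$ and $\|B\|\lesssim\sum_{|\ell|\le CN}(1+|\ell|)^{-2\delta}=o(\sqrt n)$. So Theorem~\ref{A1} applies. It remains to note that $\nu_N(0)=\varsigma^2+o(n^{-1/2})$ by Lemma~\ref{cov}.
\end{proof}

\begin{remark}
Take $d=1$ and standard differences. If $s\notin\N$, the spectral representation of fractional Brownian motion identifies $\nu(0)$ with the constant $\nu_H\mu_{M,s}$ of \cite{CKP}. Integer values of $s$ need no separate treatment. For instance, $s=1$ and $M=2$ give $\nu(0)=(4/\pi)\log2$.
\end{remark}

\section{Semilinear SPDEs on bounded domains}\label{s:bdd}

Let $\cD\supset K$ be bounded and open, with no condition on its boundary. As in \cite{CKP}, a solution of \eqref{spde} is assumed to be given. By this we mean an adapted process $X$ with continuous paths in $L^2(\cD)$, such that $F(X)$ is a progressively measurable distribution-valued process and the integrated equation holds against test functions in $C_c^\infty(\cD)$.

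We extend $X$ by zero to $\T$. Using independent noise, we extend $W$ to $L^2(\T)$ and to negative times. We choose $w$ with $w(z)=|z|$ whenever $z^2$ is at least the first eigenvalue of $A$, so that $w(\sqrt A)=\sqrt A$. The comparison of $\cD$ with $\T$ rests on the finite propagation argument of \cite{CGT}.

\begin{lemma}\label{wave}
Let $\psi$ be an even symbol on $\R$ and $\chi\in C_c^\infty(\cD)$. The operator
\[
\mathcal R_\psi u=\chi\big[\psi(\sqrt A)(u|_\cD)-\psi(\sqrt{A_\T})u\big]
\]
is bounded from $L^2(\T)$ to $H^p(\T)$ for every $p$.
\end{lemma}

\begin{proof}
Let $0<z_0<\operatorname{dist}(\supp\chi,\partial\cD)$. Cutting off $\hat\psi$, write $\psi=\psi_0+\psi_1$, where both terms are even, $\supp\hat\psi_0\subset(-z_0,z_0)$, and $\psi_1$ is a Schwartz function. For smooth $\varphi$ and $|z|<z_0$, the wave $\cos(z\sqrt{A_\T})(\chi\varphi)$ has compact support in $\cD$. It therefore solves the Dirichlet wave equation and equals $\cos(z\sqrt A)(\chi\varphi)$. Pairing with $\hat\psi_0$ and taking adjoints gives $\mathcal R_{\psi_0}=0$. The operator $\psi_1(\sqrt{A_\T})$ is smoothing. Finally, $\psi_1(\sqrt A)$ maps $L^2(\cD)$ into the domain of every power of $A$, hence into $H^p_{\rm loc}(\cD)$ by interior elliptic regularity.
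\end{proof}

\begin{proposition}\label{split}
Let $\chi\in C_c^\infty(\cD)$ and $(t-1)^+<t_0<t_1<t$. Suppose that $G=\chi F(X)$ is almost surely bounded on $[t_0,t]$ in some $\cC^\rho$, and define $U$ by \eqref{ZU}. Let $O$ be the interior of $\{\chi=1\}$ and $\chi_1\in C_c^\infty(O)$. Then almost surely $\chi_1(X-U)$ is bounded on $[t_1,t]$ in every $C^p$.
\end{proposition}

\begin{proof}
Let $\mathcal R_1$ and $\mathcal R_2$ be the operators of Lemma~\ref{wave} for $w^\alpha$ and $w^{-2\gamma}$. Then $\mathcal R_2$ is Hilbert--Schmidt into every $H^p(\T)$, so $\mathcal R_2W$ has continuous paths in $C^\infty(\T)$. The process $E=X-U-\sigma\mathcal R_2W$ is bounded in a Sobolev space of negative order. Subtracting the equations for $X$ and $U$, we find that in $O$
\[
\partial_rE=-\theta\Lambda^\alpha E+H,\qquad H=-\theta\mathcal R_1X-\theta\sigma\Lambda^\alpha\mathcal R_2W,
\]
and $H$ is bounded in every $C^p$. Take $\chi_2\in C_c^\infty(O)$ equal to one near $\supp\chi_1$. Then
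\[
\chi_2E_r=S_{r-t_0}(\chi_2E_{t_0})+\int_{t_0}^rS_{r-r'}\big(\theta[\Lambda^\alpha,\chi_2]E_{r'}+\chi_2H_{r'}\big)dr' .
\]
The first term is smooth, uniformly for $r\ge t_1$. Near $\supp\chi_1$ the commutator equals $\Lambda^\alpha((\chi_2-1)E_{r'})$, which is uniformly smooth there by pseudolocality. The uniform pseudolocality of $S_\tau$ gives the same for the integral.
\end{proof}

\noindent\textbf{Assumption (F).} There are $t_0\in(0,t)$, a function $\chi\in C_c^\infty(\cD)$ equal to one near $K$, a number $\eta>d/2$ and a measurable random vector field $v$ such that almost surely
\begin{equation}\label{F}
\sup_{t_0\le r\le t}\ \sup_k\ 2^{k(s+\eta-\alpha)}\big\|P_k(\chi F(X_r))-v_r\cdot\nabla P_k(\chi X_r)\big\|_\infty<\infty .
\end{equation}
In addition, one of the following holds.
\begin{itemize}
\item[(F1)] $v=0$.
\item[(F2)] $\alpha>1$, and there is $\beta\in(0,1)$ with $\alpha-1+\beta>d/2$ such that, almost surely on $[t_0,t]$, $v$ is bounded in $\cC^\beta$ and $\chi X$ is bounded in $\cC^\rho$ for each $\rho<s$.
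\end{itemize}

In case (F1), condition \eqref{F} says that $\chi F(X)$ is bounded in $\cC^{s+\eta-\alpha}$. This holds under the hypotheses of \cite[Theorem 5.6]{CKP}, by condition (5.5) and Propositions 5.1 and 5.2 of that paper.

\begin{example}\label{ex}
Suppose that $X$ is almost surely locally bounded on $(0,t]\times\cD$, and let $g_0$ and $g$ be smooth on $\cD\times\R$. Assumption (F) holds in the following cases.
\begin{itemize}
\item[1)] \emph{Reaction:} $F(u)=g_0(x,u)$, with $\alpha>d/2$.
\item[2)] \emph{Nonlinear flux:} $F(u)=\Div g(x,u)+g_0(x,u)$, with $\alpha>1$ and $\alpha-1+\min(s,1)>d/2$. If $d=1$ and $\gamma>1/4$, then $s>\alpha/2$, so every $\alpha>1$ is allowed.
\item[3)] \emph{Advection and vorticity:} $F(u)=\Div(\mathsf vu)$, with $\alpha>\max(1,d/2)$ and any $s>0$. Here either $\mathsf v$ is a given smooth field, or $d=2$ and $\mathsf v=\nabla^\perp A^{-1}u$.
\end{itemize}

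To verify this, we first establish the regularity of $X$. Suppose that $X$ is locally bounded in $\cC^\rho$ with $\rho>0$, or in $L^\infty$, in which case put $\rho=0$. In case 3), $\mathsf v$ is then locally bounded in $\cC^{\rho+1}$, by interior elliptic regularity. So $F(X)$ is locally bounded in $\cC^\rho$ in case 1), and in $\cC^{\rho-1}$ in the other cases. Proposition~\ref{split} and \eqref{schauder} raise the local regularity of $X$ by $\alpha$, respectively $\alpha-1$, as long as it stays below $s$. By iteration, near time $t$ the solution is locally bounded in $\cC^\rho$ for all $\rho<s$. In case 1) this gives (F1) with any $\eta\in(d/2,\alpha)$.

For the other cases, take $\tilde\chi\in C_c^\infty(\cD)$ equal to one near $\supp\chi$, put $u=\tilde\chi X_r$, and let $\rho\in(0,s)$ be a non-integer. In case 2) let $v=\tilde\chi\,\partial_ug(\cdot,u)$ and $0<\beta<\min(\rho,1)$. In case 3) let $v=\tilde\chi\mathsf v$ and $0<\beta<1$. By Theorem~\ref{A3}(i) and (ii),
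\[
\chi F(X_r)=\Div(T_{\chi v}u+R_1)+R_2,
\]
where $T$ is the paraproduct, $R_1$ is bounded in $\cC^{\rho+\beta}$ and $R_2$ is bounded in $\cC^\rho$. Parts (iii) and (iv) of that theorem give
\[
P_k(\chi F(X_r))=\chi v\cdot\nabla P_ku+O(2^{-k(\rho+\beta-1)})=v\cdot\nabla P_k(\chi X_r)+O(2^{-k(\rho+\beta-1)}).
\]
This is \eqref{F} with $\eta=\alpha-1+\beta-(s-\rho)$. Taking $\rho$ and $\beta$ close to their upper limits yields (F2).
\end{example}

We now come to the main result.

\begin{theorem}\label{main}
Let $X$ solve \eqref{spde} on a bounded open set $\cD\subset\R^d$, and let Assumption (F) hold. For every $s>0$, every real $q\ge1$ and every difference operator of order $M>s+d/4$,
\begin{equation}\label{clt}
\sqrt n\left(V_N(X_t)-\mu_q\Big(\frac{\sigma^2\nu(0)}{2\theta}\Big)^{q/2}\right)\xrightarrow{d}\cN\left(0,\Big(\frac{\sigma^2\nu(0)}{2\theta}\Big)^q\Sigma_q^2\right).
\end{equation}
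\end{theorem}

\begin{proof}
We may assume that $t-t_0<1$. Apply Proposition~\ref{split} with $\chi_1=1$ near $K$. Under (F1), we have $X_t=Z_t+Y$ on $K$, where
\[
Y=(U_t-Z_t)+\chi_1(X_t-U_t)\in\cC^{s+\eta}
\]
by \eqref{schauder}. So Theorem~\ref{smooth} applies. Under (F2), Theorem~\ref{transport} applies to $\chi X$. In both cases $V_N(X_t)-V_N(Z_t)=o_\bP(n^{-1/2})$, and Theorem~\ref{gauss} gives \eqref{clt}.
\end{proof}

By the delta method, the estimators of \cite[Theorem 5.7]{CKP} are asymptotically normal in the same generality.

\begin{theorem}\label{est}
Under the assumptions of Theorem~\ref{main}, put $\hat\varsigma_N^2=(V_N(X_t)/\mu_q)^{2/q}$.
\begin{itemize}
\item[(i)] For known $\theta$, the estimator $\hat\sigma_N^2=2\theta\hat\varsigma_N^2/\nu(0)$ satisfies
$\sqrt n(\hat\sigma_N^2-\sigma^2)\xrightarrow{d}\cN\big(0,4\sigma^4\Sigma_q^2/(q\mu_q)^2\big)$.
\item[(ii)] For known $\sigma$, the estimator $\hat\theta_N=\sigma^2\nu(0)/(2\hat\varsigma_N^2)$ satisfies
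$\sqrt n(\hat\theta_N-\theta)\xrightarrow{d}\cN\big(0,4\theta^2\Sigma_q^2/(q\mu_q)^2\big)$.
\end{itemize}
\end{theorem}

Linear equations already show that the thresholds $d/4$ and $d/2$ cannot be lowered.

\begin{proposition}\label{sharp}
Let $q=2$, and let $X$ be the mild solution with $X_0=0$.
\begin{itemize}
\item[(i)] If $F=0$ and $\Delta_h$ is the standard difference with $s<M\le s+d/4$, then $\sqrt n(V_N(X_t)-c_N)$ is not tight for any constants $c_N$.
\item[(ii)] Let $F=-A^{(\alpha-\eta_1)/2}$ with $0<\eta_1\le d/2$. Then \eqref{F} holds with $v=0$ for every $\eta<\eta_1$, but \eqref{clt} fails for every difference operator of order $M>s+d/4$.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases $X_t$ is centered Gaussian with covariance operator $\psi(\sqrt A)$, where
\[
\psi=\sigma^2w^{-4\gamma}\,\frac{1-e^{-2tl}}{2l}.
\]
Here $l=\theta w^\alpha$ in (i), and $l=\theta w^\alpha+w^{\alpha-\eta_1}$ in (ii). Apply Lemma~\ref{wave} with the symbol $\sqrt\psi$ to a white noise on $\T$. It shows that on $K$, the field $X_t$ has the law of $Z'+Y$, where $Z'$ has covariance $\psi(\sqrt{A_\T})$ and $Y$ is a smooth Gaussian field. By the proof of Lemma~\ref{cov}, the covariances of $D_hZ'$ are $O((1+|\ell|)^{-2\delta})$ and converge to $\frac{\sigma^2}{2\theta}\nu(\ell)$.

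(i) Since $D_hY=O(h^\delta)$ in $L^2(\Omega)$, Wick's formula and Fatou's lemma give
\[
\liminf_N n\operatorname{Var}V_N(X_t)\gtrsim\sum_\ell\nu(\ell)^2 .
\]
The $\nu(\ell)$ are the Fourier coefficients of
\begin{equation}\label{density}
\mathsf g(\xi)=|\hat a(\xi)|^2\sum_{k\in\Z^d}|\xi+2\pi k|^{-2s-d}.
\end{equation}
Near zero, $\mathsf g\gtrsim|\xi_1|^{2M}|\xi|^{-2s-d}$, which is not square integrable. So $n\operatorname{Var}V_N(X_t)\to\infty$. But a tight sequence of quadratic polynomials in Gaussian variables is bounded in $L^2$, by hypercontractivity and the Paley--Zygmund inequality.

(ii) By Lemma~\ref{wave} and pseudolocality, $F$ locally loses $\alpha-\eta_1$ derivatives. The iteration in Example~\ref{ex}, started from $L^2\subset\cC^{-d/2}$, gives the first assertion. Next,
\[
\psi(z)=\frac{\sigma^2}{2\theta}z^{-2s-d}\big(1-(\theta^{-1}+o(1))z^{-\eta_1}\big),\qquad z\to\infty .
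\]
Since $\eta_1<2\delta$, Poisson summation and dominated convergence yield
\[
\E V_N(Z')=\varsigma^2-(c'+o(1))h^{\eta_1},\qquad c'=\frac{\sigma^2}{2\theta^2(2\pi)^d}\int|\hat a(\xi)|^2|\xi|^{-2s-d-\eta_1}d\xi\in(0,\infty).
\]
Thus $\sqrt n(V_N(Z')-\varsigma^2)$ has bounded variance and its mean stays away from zero. It cannot converge to a centered normal law. The proof of Theorem~\ref{smooth} used only Gaussianity and the variance and covariance bounds, so it applies to $Z'$ and transfers this conclusion to $X_t$.
\end{proof}

Three comments complete the picture.
\begin{enumerate}
\item Taking $\eta_1=\alpha$ in Proposition~\ref{sharp}(ii) gives $F(u)=-u$. Hence, for $\alpha>1$ and $s\ge1$, the limit \eqref{clt} holds for all the nonlinearities $\Div g(x,u)+g_0(x,u)$ and all their locally bounded solutions \emph{if and only if} $\alpha>d/2$. For the ordinary Laplacian this means $d\le3$.

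\item The infimum of $\Sigma_2^2$ over admissible difference operators is $2$. Indeed, by Parseval's identity $\Sigma_2^2=2\,\overline{\mathsf g^2}/\overline{\mathsf g}^{\,2}\ge2$, where $\mathsf g$ is given by \eqref{density} and bars denote averages over a period. Let $\mathsf g_0$ correspond to $\hat a_0=(\sum_i(1-\cos\xi_i))^m$ with $2m>s+d/2$. It is continuous and positive almost everywhere. Multiply $\hat a_0$ by real even trigonometric polynomials that converge uniformly to $(\mathsf g_0+\eps)^{-1/2}$, and then let $\eps\to0$. This gives $\mathsf g\to1$ in $L^2$. So the asymptotic variance in Theorem~\ref{est}(i) can be brought arbitrarily close to $2\sigma^4$, the Cram\'er--Rao bound in the Gaussian scale model $F=0$, $X_0=0$.

\item Two ranges are not decided here: transport with $\alpha\le1$, and nonlinear fluxes with $s<1$ and $\alpha-1+s\le d/2<\alpha$.
\end{enumerate}

\section{Semilinear SPDEs on the whole space}\label{s:whole}

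Consider on $\R^d$ the equation with Bessel noise
\begin{equation}\label{bessel}
dX_t=\big(-\theta(1-\Delta)^{\alpha/2}X_t+F(X_t)\big)dt+\sigma(1-\Delta)^{-\gamma}dW_t .
\end{equation}
Asymptotic normality for \eqref{bessel} is left open in \cite[Section 6]{CKP}, already for $d=1$ and $F=0$. Solutions are understood as in Section~\ref{s:bdd}, with continuous paths in $L^2(\R^d,(1+|x|)^{-p}dx)$ for some $p$.

\begin{theorem}
Let $d\le3$, and let a solution of \eqref{bessel} satisfy Assumption (F) with some $\chi\in C_c^\infty(\R^d)$. Then the conclusions of Theorems~\ref{main} and~\ref{est} hold for all $s>0$, $q\ge1$ and $M>s+d/4$.
\end{theorem}

\begin{proof}
Take $w(z)=(1+z^2)^{1/2}$, which satisfies \eqref{w} with $\eta_0=2>d/2$. Let the middle third of the cube $\T$ contain $\supp\chi$, and restrict $X$ and $W$ to this cube. For an even symbol $\psi$, the kernel of $\psi(\sqrt{A_\T})$ is the periodization of the kernel of $\psi(\sqrt{-\Delta})$. Hence
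\[
\mathcal R_\psi u=\chi\big[\psi(\sqrt{-\Delta})u-\psi(\sqrt{A_\T})(u|_\T)\big]
\]
has a kernel that is smooth in the first variable, and all its derivatives in that variable decay rapidly in the second. So $\mathcal R_\psi$ maps each polynomially weighted $L^2$ space boundedly into every Sobolev space on $\T$. This is the only property of $\mathcal R_1$ and $\mathcal R_2$ used in Proposition~\ref{split}. That proposition, and with it the proof of Theorem~\ref{main}, therefore applies unchanged.
\end{proof}

\appendix
\section{Appendix}

We state the known results used above.

\begin{theorem}[{\cite[Theorem 6.3.1]{NP}}]\label{A1}
Let $F_N=\sum_{p\ge2}I_p(g_{N,p})$ be Wiener chaos expansions with symmetric kernels. Suppose that $p!\|g_{N,p}\|^2\to\sigma_p^2$, that $\sum_p\sup_Np!\|g_{N,p}\|^2<\infty$, and that $\|g_{N,p}\otimes_ig_{N,p}\|\to0$ for $1\le i<p$. Then $F_N\xrightarrow{d}\cN(0,\sum_p\sigma_p^2)$.
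\end{theorem}

\begin{theorem}[{\cite[Chapter IV]{RY}, \cite[Sections 2.2 and 2.7]{VW}}]\label{A2}\leavevmode
\begin{itemize}
\item[(i)] A continuous local martingale $\cM$ starting at zero satisfies $\bP(\sup|\cM|\ge x,\ \langle\cM\rangle_\infty\le y)\le2e^{-x^2/(2y)}$.
\item[(ii)] Let $(\xi_\pi)$ be indexed by a countable semimetric space $(\Pi,\sd)$, with $\bP(|\xi_\pi-\xi_{\pi'}|>x)\le2\exp(-x^2/(2\sd(\pi,\pi')^2))$ for all $x>0$. Then $\E\sup_{\pi,\pi'}|\xi_\pi-\xi_{\pi'}|\le C\int_0^\infty\sqrt{\log\mathsf N(\Pi,\sd,\varrho)}\,d\varrho$, with a universal constant $C$.
\item[(iii)] The unit ball of $C^{k+d}(\T)$ has $\varrho$-entropy $O(1/\varrho)$ in the $C^k$ norm. The same holds for the unit ball of Lipschitz functions on $[0,1]$ in the uniform norm.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite{Bony}, \cite[Chapter 2]{BCD}, \cite[Section 2]{GIP}}]\label{A3}
Let $T_vu=\sum_{i\le k-2}P_iv\,P_ku$, let $0<\beta<1$, and let $u\in\cC^\rho$. The following hold, with bounds that are uniform on bounded sets.
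\begin{itemize}
\item[(i)] If $\rho>\beta$ is not an integer and $g$ is smooth, then $g(\cdot,u)-T_{\partial_ug(\cdot,u)}u\in\cC^{\rho+\beta}$.
\item[(ii)] If $\rho>0$ and $v\in\cC^{\rho+1}$, then $vu-T_vu\in\cC^{\rho+1}$.
\item[(iii)] If $\rho\in\R$ and $v\in\cC^\beta$, then $\|P_kT_vu-vP_ku\|_\infty\lesssim2^{-k(\rho+\beta)}$ and $T_{\nabla v}u\in\cC^{\rho+\beta-1}$.
\item[(iv)] If $\chi$ is smooth, then $\|\nabla P_k(\chi u)-\chi\nabla P_ku\|_\infty\lesssim2^{-k\rho}$.
\end{itemize}
\end{theorem}

\end{document}
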